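# A Converse Potential Theorem for Distributed Seeking of Nash Equilibria by Uncalibrated Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—In sinusoidal Nash equilibrium seeking, an agent with an unknown invertible actuator matrix and phase errors below 90° still descends its own cost on average. In a convex potential game this rules out exponential instability. We prove a converse for games with positive definite own-action Hessians and actions of dimension at least two. No such errors make an equilibrium exponentially unstable if and only if, on each strongly connected component of the interaction graph, positive weights on the agents make the Jacobian of the game symmetric and positive semidefinite. If this fails, however weak the coupling, then for an open set of errors the algorithm converges to the equilibrium with probability zero, given independent atomless noise with bounded moments. The same condition governs second-order gradient dynamics with arbitrary local mass and friction matrices, in every dimension. For analytic, strongly connected games whose couplings have rank at least two, requiring the condition for all linear terms of the costs is equivalent to the existence of a convex weighted potential. Applications to connectivity control, formation control and rendezvous are given.**

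***Index Terms*—Converse theorems, extremum seeking, mobile sensor networks, Nash equilibrium, potential games, robust stability.**

## I. Introduction

A main reason for posing a coordination problem as a game is that the agents can then be built separately. Each receives a cost and a feedback loop that would minimize this cost if the others stood still. It is therefore important to know in which games every collection of individually correct loops is also correct as a network.

The question arises concretely in the work of Stanković, Johansson and Stipanović [1], where agents probe their noisy costs with sinusoids through unknown local dynamics. Their convergence theorem needs a Lyapunov condition that involves the game and the parameters of all agents at once. For potential games [2] they replace it by a local requirement: each phase error must be below 90°. For diagonally dominant games they ask for exact phase matching, or for a separate frequency in each coordinate. We determine exactly when the local requirement is enough.

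Most of the literature gives sufficient conditions. Examples are diagonal dominance [3], monotonicity [4], ordinal potentials [5], dissipativity of the learning rule in potential games [6], and small phase conditions for synchronization [7]. A momentum law shared by all players can be analyzed through the spectrum of the Jacobian [8].

Exact conditions for heterogeneous agents are harder. With scalar actions the question is the classical D-stability problem, for which no simple criterion is known [9]. Tests based on diagonal scaling are exact for time-varying dynamic uncertainty [10], but are in general conservative for time-invariant uncertainty with more than three blocks [11].

Three earlier converse results are close to ours. Ewerhart [12] derives a local weighted potential condition from the existence of an ordinal potential, using jointly scheduled cycles of unilateral improvements. So and Ma [13] relate neutral stability of mixed equilibria under symmetric preconditioners to weighted skew-symmetry, assuming connected, bidirectional interactions. Al Ahmadieh and Vinzant [14, Theorem 6.4] show that a multiaffine real stable polynomial with a determinantal representation has a Hermitian one, which is closely related to the isotropic case below. To our knowledge, no earlier result covers fixed local loops with general matrix couplings.

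We consider games with positive definite own-action Hessians and prove the following.

- If all actions have dimension at least two, an equilibrium can be made exponentially unstable by phase and calibration errors exactly when its Jacobian fails a componentwise weighted potential condition. The number of agents is arbitrary, and couplings may be one-way or rank deficient. For second-order dynamics the same holds in every dimension (Theorem 1).
- For actions of dimension at least two, and under the stated assumptions on gains and noise, this condition decides whether the stochastic algorithm can find a nonsingular equilibrium under all such errors (Theorem 2).
- For analytic, strongly connected games with couplings of rank at least two, the local conditions integrate to a global convex weighted potential (Theorem 3).

The destabilizing errors may involve angles close to 90° and badly conditioned actuators. We do not characterize the games that tolerate a prescribed smaller error.

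Section II describes the algorithm. Section III contains the main theorems, and Section IV discusses their assumptions. Section V treats mobile sensor networks.

## II. Nash Equilibrium Seeking Algorithm

Agent $i\in\{1,\dots,N\}$ chooses $u_i\in\mathbb R^{d_i}$ and has cost $J_i(u)$, where $u\in\mathbb R^d$ and $d=\sum_i d_i$. Let $g(u)$ stack the gradients $\nabla_iJ_i(u)$. Let $R(u)$ be its Jacobian, with blocks $R_{ij}=\partial(\nabla_iJ_i)/\partial u_j$. We write $\iota=\sqrt{-1}$ and $\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. Block diagonal always means one block per agent.

We use the algorithm of [1] with static actuator matrices $F_i$ and no measurement filters:

$$u_i(k)=x_i(k)+\alpha(k)F_ic_i(k),\tag{1}$$

$$x_i(k+1)=x_i(k)-\varepsilon(k)F_iO_ic_i(k)\,[J_i(u(k))+n_i(k)].\tag{2}$$

It starts from a deterministic state $x(k_0)=x_0$. The probing vector $c_i(k)$ stacks pairs $(\cos\omega k,\sin\omega k)$, with one frequency per pair. The matrix $O_i$ rotates each pair through its phase error. If $d_i$ is odd, the last entry of $c_i$ is a single cosine, which $O_i$ leaves unchanged. We call $(F_i,O_i)_{i\le N}$ a *design*.

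*Assumption on the Game:*

(A.1) The costs are $C^3$, and $R_{ii}(u)\succ0$ for all $i$ and $u$.

The Nash equilibria are then the zeros of $g$.

*Assumptions on the Algorithm:*

(A.2) The design is *admissible*: each $F_i$ is invertible, and each phase error lies in $(-\pi/2,\pi/2)$.

(A.3) The frequencies are distinct rational multiples of $\pi$ in $(0,\pi)$. The gains are $\varepsilon(k)=k^{-a}$ and $\alpha(k)=k^{a-1}$, with $1/2<a<1$.

*Assumption on the Noise:*

(A.4) The variables $n_i(k)$ are mutually independent, have zero mean and no atoms, and satisfy $\sup_{i,k}E|n_i(k)|^p<\infty$ for every $p\ge1$.

Over a common period $T$ of the probing signals,

$$\sum_k c_i(k)=0,\qquad \sum_k c_i(k)c_j(k)^T=\tfrac T2\,\delta_{ij}I.\tag{3}$$

Up to a change of time, the mean dynamics are therefore

$$\dot u=-Kg(u),\qquad K=\operatorname{diag}(K_i),\quad K_i=F_iO_iF_i^T.\tag{4}$$

Let $\mathcal K$ be the set of block diagonal matrices with $K+K^T\succ0$. It is closed under inversion.

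Admissible designs produce exactly the matrices in $\mathcal K$. One inclusion is immediate. For the other, a congruence reduces $K_i$ to the identity plus a skew-symmetric matrix, and then to blocks $I+t\Omega$ and possibly a final entry 1. Each $I+t\Omega$ is a positive multiple of the rotation through $\arctan t$.

Up to its boundary, $\mathcal K$ is also the class of individually correct linear loops. Indeed, if $v^TK_iv<0$, then $\operatorname{tr}(K_iH)<0$ for some $H\succ0$ close to $vv^T$. Agent $i$ is then unstable even when it is alone with a cost of Hessian $H$.

We also consider agents with inertia and exact gradients:

$$M\ddot u+D\dot u+g(u)=0,\tag{5}$$

where $M$ and $D$ are block diagonal, symmetric and positive definite. This models force-actuated vehicles with friction, and gradient play with momentum.

At an equilibrium with Jacobian $R$, the characteristic polynomials of (4) and (5) are, up to constant factors,

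$$\det(R+sL),\quad L=K^{-1},\qquad\text{and}\qquad\det(R+sD+s^2M).\tag{6}$$

The equilibrium is *exponentially unstable* if the relevant polynomial has a zero with $\operatorname{Re}s>0$. We call $R$ *K-destabilizable* if this happens for some $K\in\mathcal K$, and *M-destabilizable* if it happens for some $M,D$.

The graph of $R$ has an arc $i\to j$ when $i\ne j$ and $R_{ij}\ne0$. The central condition is the following.

**(P)** For every strongly connected component $C$ of the graph of $R$, there are weights $w_i>0$ such that $[w_iR_{ij}]_{i,j\in C}$ is symmetric and positive semidefinite.

Couplings between different components are unrestricted. Within a component, a spanning tree determines the weights up to scale, so (P) is easy to check.

## III. Convergence Analysis

We first state six lemmas. Lemma 1 allows agents to be frozen or confined to subspaces. Lemmas 2 and 3 provide two different mechanisms of instability. Lemmas 4 and 5 assemble the weights, and Lemma 6 connects (4) with the stochastic algorithm. Lemmas 2, 3 and 6 are proved in the Appendix.

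*Lemma 1:* Let $U=\operatorname{diag}(U_i)$, where each real matrix $U_i$ has linearly independent columns, possibly none. Let $L$ be block diagonal with $L+L^T\succeq0$. If $\det(U^TRU+sL)$ is not identically zero and has a zero with $\operatorname{Re}s>0$, then $R$ is K-destabilizable. The corresponding statement holds for M-destabilizability, with symmetric $M,D\succeq0$.

*Proof:* Complete each $U_i$ to an invertible matrix $\hat U_i$, and put $\hat L_i=\operatorname{diag}(L_i,tI)$. If $r$ columns were added in total, then

$$t^{-r}\det(\hat U^TR\hat U+s\hat L)\longrightarrow s^r\det(U^TRU+sL)\qquad(t\to\infty).$$

By Hurwitz's theorem, a zero with positive real part is present for large $t$. It persists when a small positive multiple of $I$ is added to $\hat L$, and then $\hat U^{-T}\hat L\hat U^{-1}\in\mathcal K$. In the second-order case, use $\operatorname{diag}(D_i,tI)$ and $\operatorname{diag}(M_i,0)$ and perturb both. ∎

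*Lemma 2:* Let $A$ be a real $n\times n$ matrix with scalar blocks and unit diagonal, and suppose it is not M-destabilizable. Then $0\le a_{ij}a_{ji}\le1$ for all $i\ne j$. Suppose in addition that $n\ge3$ and that $a_{ij}=0$ unless $j-i\equiv0,\pm1\pmod n$. If $\prod_i a_{i,i+1}\neq0$, then $\prod_i a_{i,i+1}=\prod_i a_{i+1,i}$.

*Lemma 3:* Suppose $R$ is not K-destabilizable. Then $\det[p_i^*R_{ij}p_j]_{i,j\in S}$ is real for every set $S$ of agents and all $p_i\in\mathbb C^{d_i}$.

*Lemma 4:* Let $B\ne0$ and $B'$ be real matrices of equal size. Suppose that $B'q$ is a multiple of $Bq$ whenever $Bq\ne0$, and that $B'^Tp$ is a multiple of $B^Tp$ whenever $B^Tp\ne0$. Then $B'=cB$ for some real $c$.

*Proof:* Call the multipliers $c(q)$ and $\tilde c(p)$. They are equal when $p^TBq\ne0$. Any two vectors outside $\ker B$ have a common such $p$. Hence $c(q)$ is constant on a dense set. ∎

A directed cycle is *chordless* if no arc, in either direction, joins two nonconsecutive vertices. The next lemma is a form of Kolmogorov's cycle criterion [15].

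*Lemma 5:* Suppose that

(C.1) for every arc $i\to j$, there is $c_{ij}\ge0$ with $R_{ji}^T=c_{ij}R_{ij}$;

(C.2) the product of the $c_{ij}$ along every chordless directed cycle of length at least three is 1.

Then every strongly connected component has weights $w_i>0$ with $w_iR_{ij}=w_jR_{ji}^T$ for distinct $i,j$ in it.

*Proof:* We show by induction on the length that the product along every directed cycle is 1. This is clear for length two and is assumed for chordless cycles.

If $i\to j$ is a chord, it forms a shorter cycle with the part of the original cycle from $j$ to $i$. Hence $c_{ij}>0$, so $j\to i$ is an arc with $c_{ji}=1/c_{ij}$. That arc forms a shorter cycle with the remaining part. Multiplying the two products completes the induction.

Inside a component, every $c_{ij}$ is thus positive and every closed walk has product 1. Therefore $c_{ij}=w_i/w_j$ for suitable positive weights. ∎

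*Lemma 6:* Let (A.1)–(A.4) hold, and let $u^*$ be an equilibrium.

(i) Let $V\in C^2(\mathbb R^d)$ vanish at $u^*$ and be positive elsewhere. Suppose that $\mathcal B=\{V\le v\}$ is compact, $V(x_0)<v$, and $\nabla V^TKg>0$ on $\mathcal B\setminus\{u^*\}$. Then $\Pr\{u(k)\to u^*\}\to1$ as $k_0\to\infty$.

(ii) If $u^*$ is exponentially unstable for (4), then $\Pr\{u(k)\to u^*\}=0$ for every $x_0$ and $k_0$.

We can now prove the main result.

**Theorem 1:** Let $R$ be a real block matrix with symmetric positive definite diagonal blocks.

(a) If (P) holds, then $R$ is neither K-destabilizable nor M-destabilizable. If $R$ is also nonsingular, all zeros of the polynomials (6) have negative real parts.

(b) If (P) fails, then $R$ is M-destabilizable.

(c) If (P) fails and every $d_i\ge2$, then $R$ is K-destabilizable.

(d) If (P) fails, every $d_i=2$, and $R=A\otimes I_2$, then the blocks $K_i$ in (c) can be chosen as positive multiples of rotations.

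*Proof:* **Part (a).** After reordering, $R$ is block triangular with respect to its components, so it suffices to treat one component. Put $W=\operatorname{diag}(w_iI)$. A zero $s$ with null vector $z$ satisfies one of

$$z^*WRz+s\,z^*WLz=0,\qquad z^*WRz+s\,z^*WDz+s^2z^*WMz=0.$$

Here $z^*WRz\ge0$, $\operatorname{Re}z^*WLz>0$, and the coefficients containing $D$ and $M$ are positive. Thus $\operatorname{Re}s\le0$. If $R$ is nonsingular, then $WR\succ0$ and the inequality is strict.

**Reduction for (b) and (c).** A block diagonal congruence preserves (P). By Lemma 1 we may therefore assume $R_{ii}=I$.

We suppose that $R$ is not destabilizable in the relevant sense and prove (C.1) and (C.2). This is enough. By Lemma 5, $WR_{CC}$ is then symmetric on each component $C$. A negative eigenvalue would give a positive zero of $\det(R_{CC}+sW^{-1})$, which Lemma 1 excludes in both cases. Hence (P) holds.

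**Part (b).** Confine agents $i$ and $j$ to the lines spanned by real unit vectors $p$ and $q$. Lemmas 1 and 2 give

$$(p^TR_{ij}q)(p^TR_{ji}^Tq)\ge0.$$

If two real linear forms have a nonnegative product and the first is nonzero, the second is a nonnegative multiple of the first. Applying this in $p$ and in $q$, and then using Lemma 4, gives (C.1).

On a chordless cycle, choose real unit vectors with all $p_i^TR_{i,i+1}p_{i+1}\ne0$. Lemma 2 applied to $[p_i^TR_{ij}p_j]$ gives (C.2).

**Part (c).** The argument has four steps.

*Step 1: Opposite couplings are proportional.* Let $B=R_{ij}\ne0$ and $B'=R_{ji}^T$. By Lemma 3 with $S=\{i,j\}$, the number $(p^*Bq)\overline{(p^*B'q)}$ is real for all complex $p,q$.

Fixing a real $q$ and varying $p$ shows that $(Bq)(B'q)^T$ is symmetric. Hence $B'q$ is a multiple of $Bq$ when $Bq\ne0$. Exchanging the roles of $p$ and $q$ gives the other hypothesis of Lemma 4. Thus $B'=cB$ with $c$ real.

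*Step 2: The factor is nonnegative.* Using singular vectors, confine both agents to planes in which $B=\operatorname{diag}(b_1,b_2)$, with $b_1>0$ and $b_2\ge0$. Since $B\Omega B=b_1b_2\Omega$, a Schur complement calculation gives

$$\det\begin{bmatrix}I+s\Omega&B\\cB&I+s\Omega\end{bmatrix}=(1+s^2+cb_1b_2)^2-c(b_1+b_2)^2.\tag{7}$$

If $c<0$, this even quartic is positive on the imaginary axis. It therefore has a zero with positive real part, contrary to Lemma 1. This proves (C.1).

*Step 3: An unbalanced cycle uses only one coordinate of each agent.* Label a chordless cycle $1,\dots,n$, with $n\ge3$. Put $B_i=R_{i,i+1}\neq0$ and $\gamma=\prod_i c_{i,i+1}$, and suppose that $\gamma\ne1$. Define

$$\Pi(p)=\prod_i p_i^*B_ip_{i+1}.$$

In the expansion of $\det[p_i^*R_{ij}p_j]$, permutations made of fixed points and transpositions contribute real terms, by (C.1). The only other terms come from the two orientations of the cycle. Their sum is $(-1)^{n-1}(\Pi+\gamma\bar\Pi)$. Lemma 3 now shows that $\Pi(p)$ is always real.

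Fix $i$. Take the other vectors real, with the factors not involving $p_i$ nonzero, and let $p_i$ range over $\mathbb C^{d_i}$. It follows that

$$(B_ip_{i+1})(B_{i-1}^Tp_{i-1})^T$$

is symmetric. By density, this holds for all real $p_{i-1}$ and $p_{i+1}$, which vary independently because $n\ge3$.

The ranges of $B_i$ and $B_{i-1}^T$ are therefore the same line, spanned by a unit vector $e_i$. Consequently $B_i$ is a multiple of $e_ie_{i+1}^T$.

*Step 4: An unused coordinate acts as inertia.* Choose unit vectors $f_i\perp e_i$, and take $U_i=[e_i,f_i]$ on the cycle, freezing all other agents. After reordering, $U^TRU=\operatorname{diag}(A,I)$. Here $A$ is a scalar cycle with unit diagonal whose backward product is $\gamma$ times its nonzero forward product.

By Lemma 2, $A$ is destabilized by some frictions $\beta_i>0$ and masses $\mu_i>0$. Put

$$L_i=\begin{bmatrix}\beta_i&-\sqrt{\mu_i}\\ \sqrt{\mu_i}&0\end{bmatrix}.$$

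Then $L+L^T\succeq0$, and eliminating the coordinates along the $f_i$ gives

$$\det(U^TRU+sL)=\det\big(A+\operatorname{diag}(\beta_is+\mu_is^2)\big).$$

This contradicts Lemma 1 and proves (C.2).

**Part (d).** The matrix $A$ also fails (P). By (b), there are $\beta_i,\mu_i>0$ and $s_0$ with $\operatorname{Re}s_0>0$ such that $A+s_0\operatorname{diag}(\lambda_i)$ is singular, where $\lambda_i=\beta_i+\mu_is_0$. Note that $\operatorname{Re}\lambda_i>0$.

Take $L_i=(\operatorname{Re}\lambda_i)I+(\operatorname{Im}\lambda_i)\Omega$. If $\Omega e=\iota e$, then $R+s_0L$ acts on vectors $z\otimes e$ as $A+s_0\operatorname{diag}(\lambda_i)$ acts on $z$. Hence $K=L^{-1}$ is destabilizing and has the required form. ∎

*Remark 1:* Part (b) is a structured form of the destabilization of nonconservative systems by damping, discovered by Ziegler [16]. It says that local masses and dampers suffice whenever (P) fails.

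**Theorem 2:** Let (A.1), (A.3) and (A.4) hold, let every $d_i\ge2$, and let $u^*$ be an equilibrium.

(a) Suppose $R(u^*)$ is nonsingular and satisfies (P). For every admissible design and every $x_0$ in a design-dependent neighborhood of $u^*$, we have $\Pr\{u(k)\to u^*\}\to1$ as $k_0\to\infty$. For quadratic costs, $x_0$ is arbitrary.

(b) Suppose $R(u^*)$ fails (P). There is a nonempty open set of admissible designs for which $\Pr\{u(k)\to u^*\}=0$ for every $x_0$ and $k_0$.

*Proof:* In (a), $-KR(u^*)$ is Hurwitz by Theorem 1(a). A quadratic Lyapunov function for it satisfies Lemma 6(i) locally, and globally if $g$ is affine.

In (b), Theorem 1(c) gives a destabilizing $K\in\mathcal K$, which comes from an admissible design. Exponential instability is an open condition, so Lemma 6(ii) applies to all nearby designs. ∎

We next pass from the Jacobian to the game itself. The local goals of the agents are usually not known in advance. We therefore consider the *tilted games* with costs $J_i(u)-b_i^Tu_i$, for arbitrary $b\in\mathbb R^d$.

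**Theorem 3:** Let (A.1) hold with real analytic costs and $N\ge2$. Suppose the graph with an arc $i\to j$ whenever $i\ne j$ and $R_{ij}\not\equiv0$ is strongly connected. Suppose also that each such block has rank at least two at some point. The following are equivalent.

(i) No equilibrium of any tilted game is exponentially unstable for (4), for any admissible design.

(ii) The same holds for (5), for all $M$ and $D$.

(iii) There are constants $w_i>0$ and a convex function $\Phi$ with $\nabla_i\Phi=w_i\nabla_iJ_i$ for all $i$.

If these conditions and (A.2)–(A.4) hold, and a tilted game has a unique equilibrium $u^*$, then in that game $\Pr\{u(k)\to u^*\}\to1$ as $k_0\to\infty$, for every $x_0$.

*Proof:* Tilting does not change $R$, and every point $u$ is an equilibrium for the tilt $b=g(u)$. The rank assumption forces $d_i\ge2$. By Theorem 1, each of (i) and (ii) is equivalent to (P) holding at every point. This clearly follows from (iii).

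Conversely, assume (P) everywhere. By analyticity, all the blocks corresponding to arcs have rank at least two on a dense open set $\mathcal O$. On $\mathcal O$ the graph of $R(u)$ is strongly connected. Hence all arcs are bidirectional, and there are unique weights $w_i(u)$ with $w_1=1$. Locally they are products of ratios of nonzero entries of $R$, so they are smooth.

Fix neighbors $i,j$ and put $\lambda=w_j/w_i$. For coordinates $a$ of agent $i$ and $b$ of agent $j$,

$$\partial_a\partial_bJ_i=\lambda\,\partial_a\partial_bJ_j.\tag{8}$$

Differentiate with respect to another coordinate $a'$ of agent $i$, and antisymmetrize in $a,a'$:

$$(\partial_{a'}\lambda)\,\partial_a\partial_bJ_j=(\partial_a\lambda)\,\partial_{a'}\partial_bJ_j.$$

If $\nabla_i\lambda\ne0$, all columns of $R_{ji}^T$ are parallel to it, contradicting the rank assumption. Thus $\nabla_i\lambda=0$, and likewise $\nabla_j\lambda=0$.

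For a third agent $l$ there are three cases.

1. If $l$ neighbors neither $i$ nor $j$, then $R_{ij}$ and $R_{ji}$ do not depend on $u_l$. Hence $\nabla_l\lambda=0$.
2. If $l$ neighbors both, write $\lambda=(w_j/w_l)(w_l/w_i)$. Both factors have zero gradient in $u_l$, by what was just proved.
3. Suppose $l$ neighbors just one of them, say $i$. Put $\nu=w_l/w_i$, and let $e$ be a coordinate of agent $l$. Differentiate (8) and its analog for the pair $i,l$. Since $R_{jl}\equiv0$ and $R_{lj}\equiv0$,
$$(\partial_e\lambda)\,\partial_a\partial_bJ_j=\partial_a\partial_b\partial_eJ_i=(\partial_b\nu)\,\partial_a\partial_eJ_l.$$
As a matrix in $(a,b)$, the right side has rank at most one. Hence $\partial_e\lambda=0$.

The weights are therefore constant on a ball in $\mathcal O$. With these constants, $WR(u)$ is symmetric everywhere by analyticity, so $Wg=\nabla\Phi$ for some $\Phi$. Uniqueness of the weights and (P) give $\nabla^2\Phi\succeq0$ on $\mathcal O$, and hence everywhere. This proves (iii).

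For the last assertion, absorb the tilt into $\Phi$ and $g$. A convex function with a unique minimizer has compact sublevel sets. Also,

$$\nabla\Phi^TKg=\sum_i w_i\,g_i^TK_ig_i>0\quad\text{for }u\ne u^*.$$

Lemma 6(i) applies with $V=\Phi-\Phi(u^*)$. ∎

## IV. Discussion

*1) Weak Coupling:* Multiplying all off-diagonal blocks by a small positive number does not repair a failure of weighted symmetry. Consider two planar agents with

$$J_1=\tfrac12|u_1|^2+\epsilon\,u_1^Tu_2,\qquad J_2=\tfrac12|u_2|^2+\epsilon\,u_2^T\operatorname{diag}(1,2)\,u_1.$$

For $0<\epsilon<1/2$, this game is strongly monotone and strictly diagonally dominant. With $U_1=I$, $U_2=(1,1)^T$ and $L=\operatorname{diag}(-\Omega,0)$, the polynomial in Lemma 1 is

$$2s^2-\epsilon^2s+2-3\epsilon^2.$$

Its zeros have real part $\epsilon^2/4>0$.

*2) Time-Varying Designs:* If $R$ is nonsingular and satisfies (P), each compact subset of $\mathcal K$ has a common quadratic Lyapunov function. Order the components $C_r$ so that $R$ is block lower triangular. With $z=u-u^*$, put

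$$V=\sum_r\rho^r z_r^TW_rR_{C_rC_r}z_r.$$

In the variables $\rho^{r/2}z_r$, the diagonal terms of $\dot V$ along $\dot z=-KRz$ are uniformly negative definite, and the cross terms are $O(\sqrt\rho)$. Any small enough $\rho>0$ works.

Thus, when all $d_i\ge2$, local exponential stability under every constant design implies it under designs that vary arbitrarily within a compact subset of $\mathcal K$.

*3) The Dimension and Rank Assumptions:* Theorem 1(c) is false for scalar agents. The matrix $\begin{bmatrix}1&1\\-1&1\end{bmatrix}$ fails (P), but $KR$ has positive trace and determinant for every positive diagonal $K$.

The rank assumption in Theorem 3 cannot be dropped either. Let $\xi_i$ be the first coordinate of $u_i\in\mathbb R^2$, and take

$$J_1=\tfrac12|u_1|^2+\tfrac12\xi_1\big(\xi_2+\tfrac12\sin\xi_2\big),\qquad J_2=\tfrac12|u_2|^2+\tfrac12\xi_1\xi_2.$$

Here (P) holds everywhere, but the ratio of the weights is not constant.

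## V. Applications to Mobile Sensor Networks

### A. Connectivity and Formation Control

The quadratic planar games in [1, Section V] have the form

$$J_i=u_i^Tr_{ii}u_i+u_i^Tr_i+\sum_{j\ne i}m_{ij}|u_i-u_j-r_{ij}|^2,\tag{9}$$

with $r_{ii}\succeq0$ and $m_{ij}\ge0$. We assume (A.1).

*Corollary 1:* The Jacobian of (9) satisfies (P) if and only if, along every directed cycle, the product of the $m_{ij}$ equals the product in the opposite direction. If this fails and every $r_{ii}$ is a multiple of $I$, scalar gains and admissible phase errors suffice to destabilize it.

*Proof:* Here $R_{ij}=-2m_{ij}I$ for $i\ne j$. The cycle condition is equivalent to $w_im_{ij}=w_jm_{ji}$ within each component. The weighted block is then a symmetric Laplacian plus a positive semidefinite block diagonal matrix. The last statement is Theorem 1(d). ∎

In particular, the diagonal dominance of the connectivity game does not allow exact phase matching to be replaced by the 90° condition.

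### B. Rendezvous in Large Networks

In large networks, small phase errors can already force the cycle condition. The next result extends an effect known for cyclic pursuit [17].

Given a pair $i,j$, form an *$n$-fold ring* from $n$ copies of the network. Redirect the links between $i$ and $j$ so that they join agent $i$ of copy $t$ to agent $j$ of copy $t+1$, modulo $n$. Every agent keeps its own weights.

*Corollary 2:* Let $J_i=\sum_jm_{ij}|u_i-u_j|^2$ on a strongly connected graph that violates the cycle condition. Give all agents $F_i=I$ and the same phase error $\varphi$, with $0<|\varphi|<\pi/2$. For a suitable pair $i,j$, the dynamics (4) on the $n$-fold ring are exponentially unstable for all large $n$.

*Proof:* Let $w>0$ be the left null vector of the Laplacian, normalized to sum to one. Some pair has $\sigma=w_im_{ij}-w_jm_{ji}\ne0$.

A Fourier transform over the copies multiplies the $(i,j)$ and $(j,i)$ entries of the Laplacian by $e^{\iota\vartheta}$ and $e^{-\iota\vartheta}$. Its simple zero eigenvalue becomes

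$$\lambda(\vartheta)=-\iota\sigma\vartheta+O(\vartheta^2).$$

The matrix $KR$ has the eigenvalues $2e^{\pm\iota\varphi}\lambda(2\pi/n)$. For large $n$, one of them has negative real part. ∎

If the cycle condition holds, the weights $w_i$ carry over to every such ring, and (P) holds there too.

## VI. Conclusion

For games with positive definite own-action Hessians and actions of dimension at least two, condition (P) describes exactly the equilibria that individually correct linear loops cannot make exponentially unstable. Under the analyticity, connectivity and rank assumptions of Theorem 3, convex weighted potential games are characterized by this stability property alone. It remains open here which anisotropic games tolerate all phase errors when the actuator matrices are multiples of the identity.

## Appendix

*Proof of Lemma 2:* Let $Q=\{z:\operatorname{Re}z<0,\ \operatorname{Im}z>0\}$. We begin with two criteria for M-destabilizability.

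First, it suffices that $\det(A+\operatorname{diag}(z_i))=0$ with all $z_i\in Q$. Indeed, take $s=e^{\iota\theta}$ with $\theta$ slightly below $\pi/2$. Then $\theta<\arg z_i<2\theta$, so $z_i=\beta_is+\mu_is^2$ with $\beta_i,\mu_i>0$.

Second, replace the diagonal entries $3,\dots,n$ by real numbers $y_3,\dots,y_n<1$. Suppose that the block on these indices has determinant $\Delta\ne0$. It suffices that its $2\times2$ Schur complement $S$ satisfy

$$S_{12}S_{21}<0,\qquad \max(S_{11},S_{22})>0.\tag{10}$$

The first inequality is a negative Rayleigh difference, as in the theory of stable polynomials [14], [18]. To prove the criterion, say $S_{11}>0$, and put

$$z_1=-S_{11}+\tau(1+\iota),\qquad z_2=-S_{22}+\frac{S_{12}S_{21}}{S_{11}+z_1}.$$

For small $\tau>0$, both lie in $Q$. With $z_i=y_i-1$ for $i\ge3$, the determinant vanishes. Add a small positive imaginary part to these last $z_i$, keep $z_1$, and recompute $S$ and $z_2$. All entries now lie in $Q$, so the first criterion applies.

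For a $2\times2$ principal submatrix, (10) and Lemma 1 exclude $a_{ij}a_{ji}<0$. If $a_{ij}a_{ji}>1$, then $(1+s)^2-a_{ij}a_{ji}$ has a positive zero, which is also excluded. This proves the first assertion.

For the second, write

$$\pi_i=a_{i,i+1}a_{i+1,i}\in[0,1],\qquad \Pi=\prod_ia_{i,i+1},\qquad \Pi'=\prod_ia_{i+1,i}.$$

Suppose $\Pi\ne\Pi'$. The corner entries of the inverse of a tridiagonal matrix give

$$S_{12}=a_{12}+(-1)^n\frac{a_{1n}a_{n,n-1}\cdots a_{32}}{\Delta},\qquad S_{21}=a_{21}+(-1)^n\frac{a_{23}\cdots a_{n1}}{\Delta}.$$

Therefore

$$\Delta^2S_{12}S_{21}=h(\Delta):=\pi_1\Delta^2+(-1)^n(\Pi+\Pi')\Delta+\pi_2\cdots\pi_n.$$

Since $\Pi\Pi'=\prod_i\pi_i$, the discriminant is $(\Pi-\Pi')^2>0$. Thus $h(\Delta^*)<0$ for some $\Delta^*\ne0$, also when $\pi_1=0$. It remains to realize such a value together with the second inequality in (10).

*Case $n\ge4$.* Let $\Delta'$ and $\Delta''$ be the determinants on the indices $3,\dots,n-1$ and $3,\dots,n-2$. An empty determinant is 1. Then

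$$\Delta=y_n\Delta'-\pi_{n-1}\Delta'',\qquad S_{11}=1-\pi_n\Delta'/\Delta.$$

Fix $y_4=\dots=y_{n-1}=-t$ with $t$ large. Then $\Delta'$ is a nonconstant affine function of $y_3$ with a zero $y^0\in(-1,1)$, and $\Delta''$ is affine in $y_3$.

As $y_n\to-\infty$, the equation $\Delta=\Delta^*$ has a solution $y_3\to y^0$. Along these solutions $\Delta'\to0$, so $S_{11}\to1$ and (10) holds.

*Case $n=3$.* Here $\Delta=y_3$, $S_{11}=1-\pi_3/\Delta$ and $S_{22}=1-\pi_2/\Delta$.

If $\Pi<0$, then $\Pi'\le0$, so $h$ is negative only at negative arguments. Taking $y_3=\Delta^*$ gives (10).

If $\Pi>0$, relabel cyclically so that $\pi_1$ is largest, and put $\underline\pi=\min(\pi_2,\pi_3)$. It suffices to find $\Delta\in(\underline\pi,1)$ with $h(\Delta)<0$.

- If $\underline\pi=0$, every small $\Delta>0$ works.
- If $0<\underline\pi<1$, then $\Delta_0=\sqrt{\pi_2\pi_3/\pi_1}$ lies in $[\underline\pi,1]$. We have $h(\Delta_0)<0$ because $\Pi+\Pi'>2\sqrt{\Pi\Pi'}$. A nearby point of the open interval works.

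In the remaining case $\underline\pi=1$, we have $\det(sI+A)=s^3+3s^2+(\Pi+\Pi'-2)$, with a positive constant term. By the Routh–Hurwitz criterion, this cubic has a zero with positive real part, and Lemma 1 applies.

In every case $A$ is M-destabilizable, a contradiction. ∎

*Proof of Lemma 3:* For matrices $X_i$, let $\Lambda(X)$ be the coefficient of $\prod_{i\in S}t_i$ in

$$\det\big(I+\operatorname{diag}(t_iX_i)R_{SS}\big).$$

It is linear in each $X_i$ and has real coefficients. The identity $\det(I+YZ)=\det(I+ZY)$ shows that for $X_i=p_ip_i^*$ it equals the determinant in the lemma. For $p=a+\iota b$ with $a,b$ real,

$$pp^*=aa^T+bb^T+\iota\,[a,b]\,\Omega\,[a,b]^T.$$

By multilinearity, it suffices to prove $\Lambda(X)=0$ in the following situation. The set $S$ is split into $S_0$ and $S_1$, with $|S_1|$ odd. On $S_0$ we have $X_i=U_iU_i^T$, where $U_i$ is one nonzero column. On $S_1$ we have $X_i=U_i\Omega U_i^T$, where $U_i$ has two independent columns.

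Let $L(x)$ have blocks $0$ on $S_0$ and $x_i\Omega$ on $S_1$, and put

$$f(x)=\det\big(U^TR_{SS}U+L(x)\big).$$

Apply the same determinant identity and extract the coefficient of $\prod_{S_0}t_i$. Factoring $t_i\Omega$ from the other block rows leaves $\big(\prod_{S_1}t_i^2\big)f\big((-1/t_i)_i\big)$. Up to sign, $\Lambda(X)$ is therefore the coefficient of $\prod_{S_1}x_i$ in $f$. We show that $f$ is even.

Fix a real $x$. Both $L(x)$ and $L(-x)$ are skew-symmetric. By Lemma 1, the real polynomial $s\mapsto f(sx)$ either vanishes identically or has all its zeros on the imaginary axis. It is therefore even or odd.

For $\delta>0$, the polynomial $\det(U^TR_{SS}U+s(L(x)+\delta I))$ has a positive leading coefficient and no positive zero. It is thus positive at $s=1$. Letting $\delta\to0$ gives $f\ge0$ at every real point. A nonnegative odd polynomial is zero, so $f(x)=f(-x)$. ∎

*Proof of Lemma 6:* Fix $0<\eta<2a-1$. Let $\mathcal E_\kappa$ be the event that $|n_i(k)|\le k^\eta$ for all $i$ and all $k\ge\kappa$. By (A.4) and Markov's inequality, $\Pr(\mathcal E_\kappa)\to1$.

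On $\mathcal E_\kappa$, if $k\ge\kappa$ is large and $x(k)$ lies in a fixed compact set, then for $k\le l\le k+T$,

$$x(l)-x(k)=O(k^{\eta-a}),\quad \varepsilon(l)-\varepsilon(k)=O(k^{-1-a}),\quad \varepsilon(l)\alpha(l)=k^{-1}+O(k^{-2}).\tag{11}$$

The constants are deterministic.

(i) Let $\zeta(k)$ stack the tails $\sum_{l\ge k}\varepsilon(l)F_iO_ic_i(l)n_i(l)$. Since $\sum\varepsilon(l)^2<\infty$, these series converge and $\zeta(k)\to0$ almost surely. Put $y=x-\zeta$.

Expand the costs at $x(k)$ and sum (2) over a period. Equations (3) and (11) give

$$y(k+T)=y(k)-\frac T{2k}\big[Kg(x(k))+o(1)\big].$$

The discarded terms have orders $k^{\eta-2a}$, $k^{-1-a}$ and $\alpha(k)/k$, all of which are $o(1/k)$. Consequently, while $y(k)\in\mathcal B$ and $|\zeta(k)|\le1$,

$$V(y(k+T))=V(y(k))-\frac T{2k}\big[(\nabla V^TKg)(y(k))+O(|\zeta(k)|)+o(1)\big].\tag{12}$$

Choose $v'\in(V(x_0),v)$ and a small $\delta>0$. The event $\mathcal E_{k_0}\cap\{\sup_{k\ge k_0}|\zeta(k)|\le\delta\}$ has probability tending to one. On this event, for large $k_0$, the sequence $V(y(k_0+lT))$ starts below $v'$, decreases whenever it lies in $[v',v]$, and has steps smaller than $v-v'$. It therefore stays below $v$.

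For any $v''>0$, (12) eventually gives a decrease of at least a constant times $1/k$ whenever $V\ge v''$. The steps tend to zero and $\sum 1/k$ diverges, so $\limsup V\le v''$. Hence $u(k)\to u^*$.

(ii) Nonconvergence to unstable points is classical in stochastic approximation [19]. We give a direct cone argument that accommodates the periodic terms.

Put $G=-KR(u^*)/2$. Split $\mathbb R^d=X_+\oplus X_-$ according to the eigenvalues of $G$ with positive and nonpositive real part. Choose $\lambda>0$ and an inner product making the sum orthogonal, such that $\langle z,Gz\rangle\ge3\lambda|z|^2$ on $X_+$ and $\langle z,Gz\rangle\le\lambda|z|^2$ on $X_-$.

By (3), the vectors $F_iO_ic_i(r)$, placed in their respective blocks, span $\mathbb R^d$. Fix $i_0$ and $r$ for which this vector $b$ has $b_+\ne0$. Choose $\Gamma\ge1$ so that $b$ belongs to the cone

$$\mathcal C=\{z:|z_-|\le\Gamma|z_+|\}.$$

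If $\|E\|\le\lambda/(2+2\Gamma)$ and $h>0$ is small, then for $z\in\mathcal C$ the vector $z'=(I+h(G+E))z$ satisfies

$$|z'_+|\ge(1+2\lambda h)|z_+|,\qquad |z'_-|\le\Gamma(1+2\lambda h)|z_+|.\tag{13}$$

In particular, $z'\in\mathcal C$.

Consider two trajectories that, from time $\kappa$ on, have the same noise, satisfying $\mathcal E_\kappa$, and stay within $\delta$ of $u^*$. Their difference $z$ obeys

$$z_i(l+1)=z_i(l)-\varepsilon(l)F_iO_ic_i(l)\,\gamma_i(l)^Tz(l),$$

where $\gamma_i(l)$ is the average of the full gradient $\nabla J_i$ over the segment between the two action profiles. For $k\le l\le k+T$,

$$\gamma_i(l)=\bar\gamma_i+\alpha(l)\big[\nabla^2J_i(u^*)+O(\delta+\alpha(k))\big]Fc(l)+O(k^{\eta-a}).$$

Here $Fc(l)$ stacks the $F_jc_j(l)$, and $\bar\gamma_i$ is bounded and independent of $l$. Also, $z(l)=(I+O(k^{-a}))z(k)$. Summing with (3) yields

$$z(k+T)=\Big(I+\frac Tk(G+E_k)\Big)z(k),\qquad \|E_k\|\le C\delta+o(1).$$

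Fix $\delta$ small and let $\kappa$ be large. If $z(\kappa)$ is a nonzero multiple of $b$, then (13) makes $z$ unbounded, which is impossible.

Now take $\kappa>k_0$ with $\kappa-1\equiv r\pmod T$, and condition on all noise variables except $n_{i_0}(\kappa-1)$. Changing this variable changes $x(\kappa)$ by a nonzero multiple of $b$. At most one of its values is therefore compatible with

$$\mathcal E_\kappa\cap\{|x(k)-u^*|\le\delta\text{ for all }k\ge\kappa\}.$$

By independence and the absence of atoms, this event has probability zero. Up to a null set, $\{u(k)\to u^*\}$ is contained in a countable union of such events. ∎
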